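# Why Is Flexible Covariate Balancing Valid?

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate balancing reweights a treatment group so that it resembles a target population. Kaul and Kim (2025) introduced a flexible version whose objective value is the radius of a finite-sample confidence interval, even when the regularization parameters are chosen from the data. Their proof is PAC-Bayesian. How much of that apparatus does the guarantee need? We show that the objective is at least a weighted average of two error bounds, each of which takes one line to prove. This gives the full theorem with no test functions, no auxiliary coefficient vector, and no property of the divergence beyond the definition of its conjugate. The same inequality shows that the interval always contains a valid interval which is available before any weights are chosen.

## 1 Introduction

When treatment is not randomized, the treated participants may look unlike the population of interest. Covariate balancing corrects for this with weights $W$ that solve a program of the form

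$$\min_W\ \text{Imbalance}(W)+\lambda\cdot\text{Divergence}(W\,\|\,\text{Uniform}).$$

The resulting estimate depends on $\lambda$, which is hard to tune because the estimand is never observed.

Kaul and Kim (2025) address this with *flexible covariate balancing*. They enlarge the objective and minimize it jointly over $W$, $\lambda$, and a further parameter $\delta\in[0,1]$. Their main result (Theorem 4.1 of their paper) says that, with probability $1-\alpha$, the objective value at any feasible point bounds the estimation error.

Their proof applies the Donsker–Varadhan formula to a family of test functions involving the unknown outcome model and the unknown population mean. It then designs an auxiliary coefficient vector so that these unknowns can be cancelled or bounded. An appendix carries the argument from the KL divergence to other $f$-divergences.

### 1.1 Our Contributions

This paper gives a simpler proof of that theorem. Rather than building the objective up from the error, we bound the objective from below. Both divergence terms, and $\lambda$ with them, disappear in the first step. What remains is at least

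$$(1-\delta)\cdot(\text{a Hölder bound})+\delta\cdot(\text{a feasibility bound}),$$

and an average of two upper bounds on the error is again an upper bound.

Section 3.3 derives the two bounds, and Section 4 completes the proof. The argument covers all $f$-divergences at once, and even nonconvex penalties. Section 5 recovers the treatment-effect and asymmetric intervals, and shows that a weight-free interval is always at least as tight. It also explains why a nonnegativity condition in the original statement cannot simply be dropped.

## 2 Previous Work

### 2.1 Balancing Algorithms and Analyses

**Entropy balancing** (Hainmueller, 2012) and **stable balancing weights** (Zubizarreta, 2015) measure distance from uniform by the KL and $\chi^2$ divergences, respectively. Bounding the bias of such estimators by a coefficient norm times the imbalance is standard (Athey et al., 2018; Bruns-Smith and Feller, 2022). In other models, Armstrong and Kolesár (2021) build finite-sample intervals from worst-case bias, and Yang et al. (2026) tune a balancing penalty by its prediction risk.

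**Flexible covariate balancing** (Kaul and Kim, 2025) is the closest work, and contains the only earlier proof of the theorem that we know of. The program and the theorem are theirs. So are the two facts in Section 3.3: the first is their naive interval, and the second appears in the last step of their proof. What we add is the observation that their objective directly dominates an average of the two.

### 2.2 Change of Measure

Banerjee (2006) showed that the inequality underlying PAC-Bayesian bounds is an instance of Fenchel's inequality. Ruderman et al. (2012) and Ohnishi and Honorio (2021) develop the corresponding statements for $f$-divergences. Our first step is Fenchel's inequality too. It is applied only to the observed vector already written in the objective, where it is immediate from a definition.

### 2.3 Optimal Recovery

Bounding an unknown quantity by its range over all models consistent with the data is a classical idea in optimal recovery (Micchelli and Rivlin, 1977). The weight-free interval of Section 5.2 is an instance of it.

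## 3 Preliminaries

The treated participants $i=1,\dots,n_1$ come from a source distribution $\mathcal S$. They have covariates $X_i\in\mathbb R^d$ and observed outcomes $Y_i=Y_i(1)$. The estimand is $\mu_1=\mathbb E_{\mathcal T}\,Y(1)$, where the target distribution $\mathcal T$ may differ from $\mathcal S$. We observe an estimate $\widehat M$ of $M=\mathbb E_{\mathcal T}X$, formed from $n$ samples. For a probability distribution $W$ on the treated, define

$$\hat\mu_1=\sum_i W_iY_i,\qquad \widetilde M=\sum_i W_iX_i,\qquad \Delta=\|\widetilde M-\widehat M\|_\infty .$$

These are the estimate, the weighted covariate mean, and the imbalance.

### 3.1 Mathematical Notation

A *penalty* is any function $D$ from distributions on the treated to $(-\infty,\infty]$ that is finite somewhere. Its restricted conjugate is

$$D^*(Z)=\sup_{W'}\ \big\{Z^\top W'-D(W')\big\},\qquad Z\in\mathbb R^{n_1},\tag{1}$$

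where $W'$ ranges over distributions. Kaul and Kim use this definition with the $f$-divergence $D(W)=\frac1{n_1}\sum_i f(n_1W_i)$ from the uniform distribution $U$, where $f$ is convex and $f(1)=0$.

Let $m=\|\widehat M\|_\infty$. Their program divides by $m$, so we likewise take $m>0$. Choose a coordinate $j_*$ and a sign $s\in\{-1,1\}$ with $s\widehat M_{j_*}=m$.

### 3.2 Assumptions

The assumptions are those of the original theorem.

**Assumption 3.1** (Linear outcomes). There are $u_*,v_*\in\mathbb R^d$, each of $\ell_1$ norm at most $k$, such that $Y(0)=u_*^\top X$ and $Y(1)=v_*^\top X$ under both $\mathcal S$ and $\mathcal T$.

**Assumption 3.2** (Concentration). For a constant $C>0$, let $\varepsilon=C\log d/\sqrt n$. The event $E=\{\|\widehat M-M\|_\infty\le\varepsilon\}$ has probability at least $1-\alpha$.

By linearity, $\hat\mu_1=v_*^\top\widetilde M$ and $\mu_1=v_*^\top M$.

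### 3.3 Two Naive Confidence Intervals

Fix a sign $z\in\{-1,1\}$. On $E$, the Hölder and triangle inequalities give the **Hölder bound**

$$z(\hat\mu_1-\mu_1)=z\,v_*^\top(\widetilde M-M)\le k(\Delta+\varepsilon).\tag{2}$$

The second bound comes from the precursor program, which Kaul and Kim solve before choosing weights:

$$b_z=\max_{v,M'}\Big\{-\frac{z\,v^\top M'}{m}\ :\ \|v\|_1\le k,\ \ \|\widehat M-M'\|_\infty\le\varepsilon,\ \ v^\top X_i=Y_i\ \text{ for all } i\Big\}.\tag{3}$$

On $E$, the true pair $(v_*,M)$ is feasible, so $-z\mu_1\le mb_z$. Hence every $\beta_z\ge b_z$ satisfies the **feasibility bound**

$$z(\hat\mu_1-\mu_1)\le z\hat\mu_1+m\beta_z.\tag{4}$$

## 4 Direct Analysis

Take any real numbers $\beta_z\ge b_z$, and define the observed vectors $r_z\in\mathbb R^{n_1}$ by

$$r_{z,i}=zY_i+s\beta_zX_{ij_*}.$$

Flexible covariate balancing minimizes $\nu=\max\{\nu_1,\nu_{-1}\}$ over distributions $W$, $\lambda>0$, and $\delta\in[0,1]$, where

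$$\nu_z=\big((1-\delta)k+\delta|\beta_z|\big)\Delta+(1-\delta)k\varepsilon+\lambda D(W)+\lambda D^*\!\Big(\frac\delta\lambda r_z\Big).\tag{5}$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold. With probability at least $1-\alpha$,*

$$z(\hat\mu_1-\mu_1)\le\nu_z\quad\text{for both } z\in\{-1,1\},$$

*simultaneously for all penalties $D$, distributions $W$, $\lambda>0$, $\delta\in[0,1]$, and $\beta_z\ge b_z$. In particular, $|\hat\mu_1-\mu_1|\le\nu$.*

Kaul and Kim state their theorem for an $f$-divergence and $\beta_z=b_z\ge0$. In that case (5) is exactly their objective, with $r_{z,i}$ equal to their $zY_i(1)-\widehat Y_i(1)$. So Theorem 4.1 contains their theorem with the same radius and confidence level. It also covers the truncated choice $\beta_z=\max\{b_z,0\}$. The absolute value in (5) matters only for negative $\beta_z$, where the claim is false without it (Section 5.3).

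### 4.1 Intuition

The terms of (5) carrying the factor $1-\delta$ are the Hölder bound (2). The other terms are an overestimate of the feasibility bound (4). To see this, note that

$$r_z^\top W=z\hat\mu_1+s\beta_z\widetilde M_{j_*}.\tag{6}$$

If covariate $j_*$ were perfectly balanced, this would equal the right side of (4). The term $|\beta_z|\Delta$ pays for any imbalance in that one covariate. The two divergence terms serve only as an upper bound on $\delta\,r_z^\top W$.

### 4.2 Proof

Work on $E$ and fix $z$. We may assume $D(W)<\infty$, since otherwise $\nu_z=\infty$. Then

$$\nu_z\ \ge\ (1-\delta)\,k(\Delta+\varepsilon)+\delta\,\big(z\hat\mu_1+s\beta_z\widetilde M_{j_*}+|\beta_z|\Delta\big)\tag{7}$$

$$\ge\ (1-\delta)\,k(\Delta+\varepsilon)+\delta\,\big(z\hat\mu_1+m\beta_z\big)\tag{8}$$

$$\ge\ z(\hat\mu_1-\mu_1).\tag{9}$$

For (7), take $W'=W$ in the supremum (1), which cancels $\lambda D(W)$, and use (6). For (8), use $|\widetilde M_{j_*}-\widehat M_{j_*}|\le\Delta$ and $s\widehat M_{j_*}=m$. For (9), average (2) and (4). The event $E$ does not depend on $D$, $W$, $\lambda$, $\delta$, or $\beta_z$, so the conclusion holds for all of them at once. ∎

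### 4.3 Comparison with the Original Proof

The entire argument consists of (2), (4), (6), and the chain (7)–(9). The original also uses Fenchel's inequality, Hölder's inequality, and feasibility of the true model. It needs the following additional steps because it places unknown quantities inside the conjugate and must then remove them.

| Kaul and Kim (Section 4.2 and Appendix E) | This proof |
|---|---|
| Introduce test functions $\frac z\lambda\big(v_*^\top(X_i-M)-\hat v^\top(X_i-\widehat M)\big)$ in a variational formula | Uses only the vector $r_z$ from the statement |
| Construct $\hat v=(1-\delta)v_*-\delta zs\beta_ze_{j_*}$ and bound its $\ell_1$ norm | Averages two numbers |
| Move constants out of the conjugate, cancel $v_*$ inside it, and bound the extracted terms | Never alters the argument of $D^*$ |
| Treat KL first, then prove a translation identity for general $f$ | One argument for every penalty |

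## 5 Extensions of Main Analysis

### 5.1 Treatment Effects and Asymmetric Intervals

Two further results of Kaul and Kim follow on the same event $E$. First, apply Theorem 4.1 to the control group, with $u_*$ in place of $v_*$, to estimate $\mu_0=\mathbb E_{\mathcal T}\,Y(0)$. By the triangle inequality, the sum of the two radii bounds the error in $\mu_1-\mu_0$. Second, the theorem holds simultaneously over all parameters, so the lower endpoint $\hat\mu_1-\nu_1$ and the upper endpoint $\hat\mu_1+\nu_{-1}$ may be optimized separately.

### 5.2 An Interval Without Weights

To compute $\beta_z$, Kaul and Kim (Appendix D) relax (3) to the linear program

$$\bar b_z=\frac1m\Big(k\varepsilon+\max\big\{-z\,v^\top\widehat M\ :\ \|v\|_1\le k,\ v^\top X_i=Y_i\text{ for all }i\big\}\Big).\tag{10}$$

Hölder's inequality gives $\bar b_z\ge b_z$. Either program already determines an interval that the later optimization cannot shorten.

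**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $c_z$ be either $b_z$ or $\bar b_z$, and let $\beta_z\ge c_z$. Then $I=[-mc_1,\ mc_{-1}]$ contains $\mu_1$ with probability at least $1-\alpha$. Moreover, for all $D$, $W$, $\lambda$, and $\delta$,*

$$I\subseteq[\hat\mu_1-\nu_1,\ \hat\mu_1+\nu_{-1}]\subseteq[\hat\mu_1-\nu,\ \hat\mu_1+\nu].$$

*Proof.* On $E$ we have $-z\mu_1\le mb_z\le mc_z$ for both signs, which gives coverage.

Let $v$ attain the maximum in (10). It fits the observed outcomes, so $\hat\mu_1=v^\top\widetilde M$ and

$$z\hat\mu_1+mc_z\le z\hat\mu_1+m\bar b_z=z\,v^\top(\widetilde M-\widehat M)+k\varepsilon\le k(\Delta+\varepsilon).$$

Also $z\hat\mu_1+mc_z\le z\hat\mu_1+m\beta_z$. Inequalities (7) and (8) did not use $E$, so they give $\nu_z\ge z\hat\mu_1+mc_z$. The cases $z=1$ and $z=-1$ are the two endpoint comparisons in the first inclusion. The second inclusion holds because $\nu\ge\nu_z$. ∎

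Theorem 5.1 concerns intervals in the noiseless linear model. It does not address the accuracy of the weighted point estimate when outcomes are noisy or nonlinear.

### 5.3 The Sign of $\beta_z$

Nonnegativity of $b_z$ does not follow from the assumptions. If every feasible model in (3) has a positive target mean, then $b_1<0$. The original proof uses $\beta_z\ge0$ when bounding $\|\hat v\|_1$. The next result shows that a negative value cannot be inserted into the original objective unchanged.

**Proposition 5.2.** *Let $D$ be any $f$-divergence. Set $\beta_z=b_z$ and replace $|\beta_z|$ by $\beta_z$ in (5). There is an instance satisfying Assumptions 3.1 and 3.2, and a feasible point, at which $|\hat\mu_1-\mu_1|>\nu$ with probability one.*

*Proof.* Let $d=2$, $k=1$, $u_*=0$, and $v_*=(0,1)$. Let $X=(2,3)$ under $\mathcal S$ and $X=(2,1)$ under $\mathcal T$, both with probability one. Take $n$ large enough that $\varepsilon<1/2$. Then $\widehat M=M=(2,1)$, so $m=2$, $j_*=1$, and $s=1$. For every $W$ we have $\hat\mu_1=3$, $\mu_1=1$, and $\Delta=2$.

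The constraints $2v_1+3v_2=3$ and $\|v\|_1\le1$ force $v=(0,1)$. Hence $b_z=(\varepsilon-z)/2$, and every entry of $r_z$ equals $3z+2b_z=2z+\varepsilon$.

Take $W=U$, $\delta=1$, and any $\lambda>0$. Since $D\ge0=D(U)$, the conjugate maps a constant vector to that constant. The modified objective is therefore

$$\max_z\ \{(\varepsilon-z)+(2z+\varepsilon)\}=1+2\varepsilon<2=|\hat\mu_1-\mu_1|.\qquad∎$$

The error here is $2$ for all weights, so minimizing the modified objective does not restore coverage. By Theorem 4.1, either keeping the absolute value or truncating $b_z$ at zero does.

## 6 Conclusion

Flexible covariate balancing is valid because its objective dominates an average of two elementary error bounds. Its parameters can be tuned on the data at no cost because the only random event involved, the concentration of $\widehat M$, does not depend on them. In the noiseless model, the divergence terms can only add slack to that average. A benefit from near-uniform weights in interval length would have to come from a different setting, such as one with outcome noise.

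## A Closed Forms for the Conjugate

Theorem 4.1 needs no formula for $D^*$, and it remains valid if an implementation substitutes any upper bound. We verify the two usual choices.

**KL divergence.** For $D(W)=\sum_iW_i\log(n_1W_i)$, Jensen's inequality gives

$$Z^\top W-D(W)=\sum_{i:W_i>0}W_i\log\frac{e^{Z_i}}{n_1W_i}\le\log\Big(\frac1{n_1}\sum_ie^{Z_i}\Big).$$

So the log-mean-exp form of the program is covered.

**Quadratic penalty.** For $D(W)=\|W-U\|_2^2$, write $\bar Z=Z^\top U$. Completing the square gives

$$Z^\top W-D(W)=\bar Z+(Z-\bar Z\mathbf 1)^\top(W-U)-\|W-U\|_2^2\le\bar Z+\frac14\sum_i(Z_i-\bar Z)^2 .$$

This should be used in place of the expression in Appendix E of Kaul and Kim, which subtracts a variance term from $\bar Z$. That expression cannot be the conjugate, because taking $W'=U$ in (1) gives $D^*(Z)\ge\bar Z$.
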